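# When Unpenalized Inputs Force Polynomial Regret in Online Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic regret for online control of a known linear system has been proved under an invertibility condition. The condition holds when the cost is strongly convex in the input, and it can fail when only the output is penalized. We determine the minimax regret without it for every stable single-input system with bounded inputs. Against $N$ policies over $T$ rounds, the regret is of order $\log N$ if the transfer function has no zero on the unit circle. Otherwise it is of order $T^{1/(2k+1)}(\log N)^{2k/(2k+1)}$, where $k$ is the *smallest* multiplicity of such a zero. An input penalty of weight $\varepsilon$ caps the regret at order $\varepsilon^{-1/(2k)}\log N$, and this is also sharp. The upper bound comes from an algorithm that splits the effect of each policy into two contributions and pools their squares. The lower bound holds for every controller under squared tracking costs. Both bounds extend to multi-input systems whose zeros belong to individual input channels.

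## 1 Introduction

In nonstochastic control, a learner steers a linear system against arbitrary disturbances and costs, and is compared with the best policy in hindsight [1]. Each input affects many later costs, so the problem is one of online learning with memory [2]. Convex costs permit regret of order $\sqrt T$. Costs that are strongly convex in both output and input permit polylogarithmic regret [3–5].

Strong convexity in the input has a specific role. It ensures that two different input sequences cannot look alike to the cost. Simchowitz [5] isolates this property as a positive *convolution invertibility modulus*, and later work assumes the same condition [6]. In many tracking problems, however, the input is limited by the actuator and is otherwise free. The modulus then vanishes whenever the system blocks some frequency. Differencing, moving averages and the sampled motion of a point mass [7] all do so. The available guarantee in this case is $\tilde O(T^{1/3})$ [5]. To our knowledge, it has remained open whether logarithmic regret is still possible, and how the best rate depends on the system.

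We answer both questions with an idea of Tian and Shen [8]. For a parameter that is used repeatedly in a network, they keep the contribution of each use, sum the contributions for the first moment, and pool their squares for the second. The pooled statistic exceeds the squared sum by the disagreement among the contributions. A control policy is also used repeatedly. Its contributions to the output can be large and still cancel, and strong convexity pays only for their squared sum. We show that the remaining disagreement determines the minimax regret.

- **A pooled algorithm.** The controller fades smoothly between two mixtures of policies. Its regret is bounded through the pooled squares of their contributions. An exact decomposition and a frequency estimate bound the disagreement in terms of the zeros of the system (Section 3, Proposition 3.1, Theorem 1).
- **Exact minimax rates.** Matching lower bounds give the regret up to constants in the horizon, the number of policies and the input penalty. With free inputs, the possible rates in $T$ are $1,T^{1/3},T^{1/5},T^{1/7},\dots$ (Theorem 2).
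- **Affine memory.** For the same systems, we determine the regret of online convex optimization with affine memory [5], up to a logarithmic factor, when the modulus is zero (Corollary 4.1).

### Related Work

The closest result is that of Simchowitz [5]. He obtains logarithmic regret under affine memory when the modulus is positive. For general exp-concave losses, he shows that regret plus Euclidean movement of the iterates has optimal order $T^{1/3}$, up to logarithms. That lower bound limits a method of analysis and does not bound the policy regret of a given system. Theorem 2 gives such a bound. For $k\ge2$, it also improves the $T^{1/3}$ upper bound by a power of $T$.

Foster and Simchowitz [4] treat fixed quadratic costs, with a bound that grows polynomially in the inverse input penalty. Baby and Wang [9] study dynamic regret for quadratic costs when the learner must respect the constraints of the benchmark. Xu [10] competes with general causal policies by simulating them, as we do. We include the case of positive modulus to complete the classification and make no claim to its fast rate. Liu [11] classifies regret exponents in a different problem, with stochastic noise and unknown dynamics.

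Several of our tools are known. Memory is converted into delay in [4], and gradient contributions are regrouped by decision in [12]. The second-order exponential weights come from [13, 14], and interleaving learners to handle delay comes from [15]. Our estimate for smooth windows is analogous to IMS localization in spectral theory [16]. The lower bound uses the standard random-sign argument for experts [17].

## 2 Linear Systems and Input Contributions

Let $G(z)=\sum_{i\ge0}G_iz^i$ be a nonzero transfer function with real matrix coefficients and $m$ columns. We assume that it is known and *stable*, meaning that $\|G_i\|\le C\rho^i$ for some $\rho\in(0,1)$. It acts on sequences by
$$
(Gv)_t=\sum_{i\ge0}G_iv_{t-i}.
$$
For a sequence, write $\|v\|^2=\sum_{t\in\mathbb Z}\|v_t\|^2$. Inputs lie in $\mathcal U=[-1,1]^m$ in rounds $1,\dots,T$ and are zero at all other times. We scale $G$ so that $\sqrt m\sum_i\|G_i\|\le1$. All outputs then lie in the unit ball.

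Let $\Pi$ be a set of $N\ge2$ policies. In round $t$, the controller sees the input $u_t^\pi\in\mathcal U$ of every policy and chooses $u_t\in\mathcal U$. With $y=Gu$, it pays
$$
\ell_t(y_t)+\frac\varepsilon2\|u_t\|^2
$$
and then observes $\ell_t$. The weight $\varepsilon\in[0,1]$ is known. On the unit ball, each $\ell_t$ is differentiable and $1$-strongly convex, with gradient norm at most a fixed $L\ge3$. With $y^\pi=Gu^\pi$, the policy regret is
$$
\mathrm{Reg}_T(\pi)=\sum_{t=1}^T\Big\{\ell_t(y_t)+\frac\varepsilon2\|u_t\|^2-\ell_t(y_t^\pi)-\frac\varepsilon2\|u_t^\pi\|^2\Big\}.
$$
The minimax regret is
$$
V_T(N,\varepsilon)=\inf\,\sup\ \mathbb E\max_{\pi\in\Pi}\mathrm{Reg}_T(\pi).
$$
The infimum is over randomized controllers. The supremum is over sequences of costs and policy inputs fixed in advance.

This covers a stable system $x_{t+1}=Ax_t+Bu_t+w_t$ with an observed state and a linear output. The response to the disturbances is common to all policies and is absorbed into $\ell_t$. The controller recovers past disturbances and simulates each policy, which may be nonlinear.

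Call $G$ **regular** if $G(z)$ is injective for every $|z|=1$. By Parseval's identity, this is equivalent to $\inf_{v\ne0}\|Gv\|/\|v\|>0$, the condition of [5]. Say that $G$ has **order $k$** if
$$
G(z)=R(z)\,\mathrm{diag}\{\phi_1(z),\dots,\phi_m(z)\},\tag{1}
$$
where $R$ is stable and regular, the $\phi_l$ are real polynomials with all roots on the unit circle, and $k\ge1$ is the smallest multiplicity of a root of any $\phi_l$. Every single-input system is regular or has an order, since its finitely many zeros on the circle can be divided out.

It is convenient to include the input penalty in the system. Define
$$
Hv=(Gv,\sqrt\varepsilon\,v),\qquad g_t=(\nabla\ell_t(y_t),\sqrt\varepsilon\,u_t),\qquad \delta^\pi=u-u^\pi .
$$
Then $\|g_t\|\le\bar L:=L+\sqrt m$. We set $g_t=0$ outside $[1,T]$. Strong convexity gives
$$
\mathrm{Reg}_T(\pi)\le\sum_{t=1}^T\langle g_t,(H\delta^\pi)_t\rangle-\frac12\sum_{t=1}^T\|(H\delta^\pi)_t\|^2.\tag{2}
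$$
Constants depend only on $G$, $L$ and two fixed smooth cutoff functions. They never depend on $T$, $N$, $\varepsilon$ or the window parameter $\tau$ introduced next.

## 3 Pooled Cross-Fading

The controller maintains two streams, each holding a distribution over policies. The share of the input supplied by each stream rises and falls smoothly. A stream changes its distribution only when its share is zero.

### 3.1 Pooled Squared Contributions

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[0,2]$, with $\psi(x)+\psi(x+1)=1$ for $0\le x\le1$. For an integer $\tau\ge1$, put
$$
\psi_b(t)=\psi(t/\tau-b),\qquad \chi_a=\sum_{b\equiv a}\psi_b\quad(a=0,1).
$$
Congruences are modulo two, and $\chi_0+\chi_1=1$. Window $b$ covers the times $b\tau<t<(b+2)\tau$. Only windows with $-1\le b<T/\tau$ are needed.

For an input difference $\delta$, stream $a$ contributes $e_a=H(\chi_a\delta)$ to the difference $H\delta=e_0+e_1$. The pooled statistic of [8], applied to these two contributions, is
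$$
\mathcal Q(\delta):=2\big(\|e_0\|^2+\|e_1\|^2\big)=\|H\delta\|^2+\|e_0-e_1\|^2.\tag{3}
$$
The first term on the right appears with a negative sign in (2). The second is the disagreement. It can be large even when $H\delta$ is small, because a signal that the system blocks is no longer fully blocked after multiplication by a window.

**Proposition 3.1 (Disagreement and zeros).** *Suppose that $G$ has order $k$, or that $G$ is arbitrary and $k=1$. For every $\tau\ge1$ and every square-summable $\delta$,*
$$
\mathcal Q(\delta)\le C\big(\|H\delta\|^2+\tau^{-2k}\|\delta\|^2\big).
$$

*Proof outline.* A Taylor expansion of the window expresses the disagreement through derivatives of the transfer function. The $j$th derivative carries a factor $\tau^{-j}$. Near a zero of multiplicity at least $k$, each such term is bounded by a multiple of the transfer function itself plus $\tau^{-k}$. Supplementary Section A gives the full proof.

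### 3.2 Weights and Window Length

Write $e_a^\pi=H(\chi_a\delta^\pi)$. To account for effects that outlast a window, define
$$
f_b^\pi=H\Big(\sum_{b'\le b,\ b'\equiv b}\psi_{b'}\delta^\pi\Big),\qquad
Q_b(\pi)=\Big(\sum_{b\tau<t\le T}\|f^\pi_{b,t}\|\Big)^2.\tag{4}
$$
Thus $f_b^\pi$ is the contribution of a stream that is switched off after window $b$. Since $H$ is known, $Q_b(\pi)$ can be computed by the end of round $(b+2)\tau$.

> **Algorithm 1: Pooled cross-fading**
>
> **Input:** a prior $\nu$ on $\Pi$, an integer $\tau\ge1$ and a rate $\eta>0$. Set $S_{-1}=S_0=0$ and $P_{-1}=P_0=\nu$. For $t=1,\dots,T$:
>
> 1. Play $u_t=\sum_b\psi_b(t)\,\mathbb E_{\pi\sim P_b}u_t^\pi$.
> 2. Observe $g_t$. Compute $e^\pi_{0,t}$ and $e^\pi_{1,t}$ for every policy.
> 3. If $t=b\tau<T$ for an integer $b$, take $a\equiv b$ and set $P_b(\pi)\propto\nu(\pi)e^{S_b(\pi)}$, where
> $$S_b(\pi)=\eta\sum_{s\le b\tau}\langle g_s,e^\pi_{a,s}\rangle-\eta^2\bar L^2\sum_{b'<b,\ b'\equiv b}Q_{b'}(\pi).$$

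The algorithm is causal because $\psi_b(t)=0$ for $t\le b\tau$. Its input is a convex combination of the policy inputs and therefore lies in $\mathcal U$.

Longer windows delay learning, at a cost of order $\tau\log N$. They also reduce the disagreement, whose cost is of order $T\tau^{-2k}$. The rates below balance these two terms.

## 4 Minimax Regret in Control

### 4.1 A Guarantee for General Policies

**Theorem 1 (Regret of pooled cross-fading).** *Let $G$ and $k$ be as in Proposition 3.1. There is a constant $\eta_0>0$ such that, for every $\tau\ge1$, Algorithm 1 with $\eta=\eta_0/\tau$ satisfies*
$$
\mathrm{Reg}_T(\pi)\le\frac{2\tau}{\eta_0}\log\frac1{\nu(\pi)}+C+mT\,(\tau^{-2k}-\varepsilon)_+
$$
*for every policy and every sequence. If $G$ is regular and $\tau=1$, then $\eta_0$ can be chosen so that the last term is absent.*

Supplementary Section B gives the proof. The changes of distribution require no separate movement bound, because the mean contributions of all windows sum to exactly zero.

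### 4.2 Exact Rates

With the convention $0^{-1/(2k)}=\infty$, define
$$
\Psi_k(n)=n\,\min\Big\{\varepsilon^{-1/(2k)},\ (T/n)^{1/(2k+1)}\Big\}.
$$

**Theorem 2 (Classification of the minimax regret).** *There is a constant $C_0\ge1$ with the following property. Let $n=\lfloor\log_2N\rfloor$, $T\ge C_0n$ and $\varepsilon\in[0,1]$. Then, up to constant factors,*
$$
V_T(N,\varepsilon)\asymp
\begin{cases}
n,&\text{if }G\text{ is regular},\\[2pt]
\Psi_k(n),&\text{if }G\text{ has order }k.
\end{cases}
$$
*Algorithm 1 attains the upper bounds. The lower bounds hold already for costs $\ell_t(y)=\frac12\|y-y_t^\star\|^2$ with $\|y_t^\star\|\le2$.*

The proof is in Supplementary Section C. With free inputs, a system of order $k$ has minimax regret
$$
V_T(N,0)\asymp T^{1/(2k+1)}(\log N)^{2k/(2k+1)}.
$$
A single zero on the unit circle therefore rules out logarithmic regret. Among systems with such zeros, higher multiplicity makes the problem *easier*, and the zero of lowest multiplicity sets the rate. A positive penalty stops the polynomial growth at a horizon of order $\varepsilon^{-(2k+1)/(2k)}\log N$.

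The lower bound uses policies that differ by slow modulations of the blocked frequency. In each block of rounds, the controller must commit to an input before a random sign is revealed. The following targets are chosen so that inputs have almost no first-order effect until the policies agree again. From then on, all policies respond optimally within the actuator limits, and the controller cannot recover its loss.

### 4.3 Online Convex Optimization with Affine Memory

In the affine-memory problem of [5], the learner chooses a parameter $\theta_t$, and the input is $u_t=Y_t\theta_t$. The matrix $Y_t$ is revealed with the cost. The benchmark is the best fixed parameter. We take $\theta_t\in[-1,1]^d$ and require every row of $Y_t$ to have $\ell_1$ norm at most one.

**Corollary 4.1 (Affine memory with zero modulus).** *Let $G$ have order $k$, $d\ge2$ and $T\ge C_0d\log(3T)$. The minimax regret of this problem is at least $\Psi_k(d)/C$ and at most $C\,\Psi_k\{d\log(3T)\}$.*

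For $\varepsilon=0$, the rate is $\tilde\Theta\big(T^{1/(2k+1)}d^{2k/(2k+1)}\big)$. The hierarchy thus already occurs for linear policies with two parameters.

## 5 Examples

Table I applies Theorem 2 to single-input systems, with $N$ fixed and $G$ rescaled as in Section 2.

**Table I. Minimax regret with free and with cheap inputs**

| System | $G(z)$ | Order | $\varepsilon=0$ | Small $\varepsilon>0$, $T\to\infty$ |
|---|---|---|---|---|
| Zero off the circle | $1-2z$ | regular | $1$ | $1$ |
| First difference | $1-z$ | $1$ | $T^{1/3}$ | $\varepsilon^{-1/2}$ |
| Second difference | $(1-z)^2$ | $2$ | $T^{1/5}$ | $\varepsilon^{-1/4}$ |
| Averaged second difference | $(1-z)^2(1+z)$ | $1$ | $T^{1/3}$ | $\varepsilon^{-1/2}$ |
| $k$ moving averages in series | $(1+z+z^2)^k$ | $k$ | $T^{1/(2k+1)}$ | $\varepsilon^{-1/(2k)}$ |

The first row shows that an unstable inverse does not by itself slow learning. The next three rows show that adding a filter in series can either lower or raise the exponent.

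For a mechanical example, consider a point mass driven by a force that is constant between sampling times. Apply stabilizing state feedback, and let $u_t$ be a bounded force added to it. The transfer function to position is proportional to $z(1+z)/a(z)$, where $a$ has no root in the closed unit disk. Sampling creates the simple zero at $-1$ [7]. Position tracking with a free input therefore has minimax regret of order $T^{1/3}(\log N)^{2/3}$.

## 6 Discussion

Theorem 2 classifies all stable single-input systems and all multi-input systems of the form (1). Strong convexity controls the squared sum of the contributions, while learning incurs their pooled squares. The lower bound shows that the resulting gap is a cost that every controller must pay.

Three questions remain open. First, the blocked input direction of a general multi-input system can vary with frequency, so that (1) fails. Theorem 1 still applies with $k=1$, but we do not determine the exact rate for each such system. Second, the lower bound gives the controller and the policies the same actuator limits. It does not cover a controller that is allowed larger inputs. Third, Algorithm 1 tracks every policy, so its use in Corollary 4.1 takes time exponential in $d$. We have not established a polynomial-time version.

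---

# Supplementary Material

## Guide to the Proofs

| Main-text result | Proof location |
|---|---|
| Proposition 3.1 | Section A |
| Theorem 1 | Section B |
| Theorem 2, upper bounds | Section C.1 |
| Theorem 2, lower bounds | Sections C.2–C.4 |
| Corollary 4.1 | Section C.5 |

## A Pooled Squares and Unit-Circle Zeros

### A.1 A Taylor Formula

For a stable filter $F$, let $F^{[j]}$ have coefficients $i^jF_i$. Its transfer function is $(z\,d/dz)^jF(z)$. Let $\chi:\mathbb R\to\mathbb C$ be smooth with bounded derivatives, and let $v$ be a bounded sequence. Expanding $\chi(t-i)$ about $t$ gives
$$
\Big\|\{F(\chi v)\}_t-\sum_{j<k}\frac{(-1)^j}{j!}\chi^{(j)}(t)\,(F^{[j]}v)_t\Big\|
\le\frac{\sup|\chi^{(k)}|}{k!}\sum_{i\ge0}i^k\|F_i\|\,\|v_{t-i}\|.\tag{A.1}
$$

### A.2 Proof of Proposition 3.1

Put $\chi=\chi_0-\chi_1$. Then $|\chi|\le1$, and $|\chi^{(j)}|\le C\tau^{-j}$ for $j\le k$. The disagreement satisfies
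$$
\|e_0-e_1\|^2=\|H(\chi\delta)\|^2\le\|G(\chi\delta)\|^2+\varepsilon\|\delta\|^2 .
$$
Since $\|H\delta\|^2=\|G\delta\|^2+\varepsilon\|\delta\|^2$, identity (3) reduces the claim to
$$
\|G(\chi\delta)\|\le C\big(\|G\delta\|+\tau^{-k}\|\delta\|\big).\tag{A.2}
$$
For any stable $F$ and square-summable $v$, (A.1) and Young's convolution inequality give
$$
\|F(\chi v)\|\le C\sum_{j<k}\tau^{-j}\|F^{[j]}v\|+C\tau^{-k}\|v\|.\tag{A.3}
$$
Taking $F=G$ and $k=1$ proves (A.2) for an arbitrary system.

Now let $G$ have order $k$. The singular values of $R(z)$ are bounded above and away from zero on the circle. By Parseval's identity, $\|Gv\|\asymp\|\mathrm{diag}(\phi_l)v\|$ uniformly in $v$. It therefore suffices to prove (A.2) for each scalar filter $\phi=\phi_l$.

Let $z_0$ be a root of $\phi$ with multiplicity $k'\ge k$, and put $x=|z-z_0|$. Near $z_0$, for $j<k$, we have $|\phi(z)|\ge x^{k'}/C$ and $|\phi^{[j]}(z)|\le Cx^{k'-j}$. Moreover,
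$$
\tau^{-j}x^{k'-j}\le\max\{x,1/\tau\}^{k'}\le x^{k'}+\tau^{-k}.
$$
Away from the roots, $|\phi|$ is bounded below. Hence
$$
\tau^{-j}|\phi^{[j]}(z)|\le C\big(|\phi(z)|+\tau^{-k}\big)\qquad(|z|=1,\ j<k).
$$
Parseval's identity gives $\tau^{-j}\|\phi^{[j]}v\|\le C(\|\phi v\|+\tau^{-k}\|v\|)$. Substituting into (A.3) completes the proof. ∎

## B Proof of Theorem 1

Sums over windows run over $-1\le b<T/\tau$, and we set $f_b^\pi=0$ for $b<-1$. Since $H$ is causal,
$$
f^\pi_{b,t}=e^\pi_{a,t}\qquad\text{for }a\equiv b\text{ and }t\le(b+2)\tau.\tag{B.1}
$$

*Step 1: Bounds on the window statistics.* Fix $\pi$ and omit it from the notation. The input that generates $f_b$ has norm at most $2\sqrt m$ at each time and vanishes from time $(b+2)\tau$ on. Therefore
$$
\sqrt{Q_b}\le2\sqrt m\sum_{i\ge0}(2\tau+i)\|H_i\|\le K_0\tau\tag{B.2}
$$
for a constant $K_0$.

For a second bound, put $s=(b+2)\tau$ and split the sum in (4) at $s$. By (B.1) and the Cauchy–Schwarz inequality,
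$$
Q_b\le4\tau\sum_{b\tau<t\le s}\|e_{a,t}\|^2+2\Big(\sum_{t>s}\|f_{b,t}\|\Big)^2 .
$$
All derivatives of $\chi_a$ vanish at $s$, as does $\chi_a$ itself. Thus $\chi_a(s-j)\le C(j/\tau)^k$, and
$$
\sum_{t>s}\|f_{b,t}\|
\le\sum_{j\ge1}\chi_a(s-j)\|\delta_{s-j}\|\sum_{i>j}\|H_i\|
\le C\tau^{-k}\sum_{j\ge1}j^k\rho^j\|\delta_{s-j}\| .
$$
By Young's inequality, the squares of these tails sum over $b$ to at most $C\tau^{-2k}\|\delta\|^2$. The intervals $(b\tau,(b+2)\tau]$ of one parity are disjoint. Proposition 3.1 now gives, for a constant $K$,
$$
\sum_bQ_b\le2\tau\mathcal Q(\delta)+C\tau^{-2k}\|\delta\|^2
\le K\tau\big(\|H\delta\|^2+\tau^{-2k}\|\delta\|^2\big).\tag{B.3}
$$
Choose $\eta_0=\min\{1/(2\bar LK_0),\,1/(4\bar L^2K)\}$.

*Step 2: A potential for each stream.* Define the full contribution of window $b$ and the full score before that window by
$$
r_b(\pi)=\sum_t\langle g_t,\{H(\psi_b\delta^\pi)\}_t\rangle,\qquad
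Z_b=\sum_{b'<b,\ b'\equiv b}\big(\eta r_{b'}-\eta^2\bar L^2Q_{b'}\big).
$$
By (B.1), the part of $Z_b$ not yet observed when $P_b$ is chosen is
$$
M_b:=Z_b-S_b=\eta\sum_{t>b\tau}\langle g_t,f_{b-2,t}\rangle .
$$
Put $X_b=M_b+\eta r_b$. The sequence $H(\psi_b\delta^\pi)$ vanishes up to time $b\tau$, so
$$
X_b=\eta\sum_{t>b\tau}\langle g_t,f_{b,t}\rangle,\qquad |X_b|\le\eta\bar L\sqrt{Q_b}\le\tfrac12 ,
$$
where the last inequality uses (B.2). Consequently,
$$
Z_{b+2}=S_b+X_b-\eta^2\bar L^2Q_b\le S_b+X_b-X_b^2 .
$$
Let $\Lambda(Z)=\log\mathbb E_\nu e^Z$. The inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ gives
$$
\Lambda(Z_{b+2})-\Lambda(S_b)\le\log\mathbb E_{P_b}e^{X_b-X_b^2}\le\mathbb E_{P_b}X_b .
$$
Jensen's inequality gives
$$
\Lambda(Z_b)-\Lambda(S_b)=\log\mathbb E_{P_b}e^{M_b}\ge\mathbb E_{P_b}M_b .
$$
Subtracting yields
$$
\Lambda(Z_{b+2})-\Lambda(Z_b)\le\eta\,\mathbb E_{P_b}r_b .
$$
Sum this over each parity, starting from $Z_{-1}=Z_0=0$. Then use $Z(\pi)\le\Lambda(Z)+\log\{1/\nu(\pi)\}$ and add the two resulting bounds. For every $\pi$,
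$$
\sum_br_b(\pi)\le\frac2\eta\log\frac1{\nu(\pi)}+\eta\bar L^2\sum_bQ_b(\pi)+\sum_b\mathbb E_{P_b}r_b.\tag{B.4}
$$

*Step 3: The mean contributions cancel.* The first step of Algorithm 1 gives
$$
\sum_b\psi_b(t)\,\mathbb E_{\pi\sim P_b}\delta_t^\pi=u_t-u_t=0
$$
for every $t$. By linearity, the last sum in (B.4) is zero. The left side of (B.4) equals $\sum_t\langle g_t,(H\delta^\pi)_t\rangle$.

*Step 4: Curvature pays for the pooled squares.* Write $\delta=\delta^\pi$. We have $\varepsilon\|\delta\|^2\le\|H\delta\|^2$ and $\|\delta\|^2\le4mT$. By (B.3) and the choice of $\eta_0$,
$$
\eta\bar L^2\sum_bQ_b(\pi)\le\tfrac14\|H\delta\|^2+\tfrac14\tau^{-2k}\|\delta\|^2
\le\tfrac12\|H\delta\|^2+mT(\tau^{-2k}-\varepsilon)_+ .
$$
Stability gives $\sum_{t>T}\|(H\delta)_t\|^2\le C$. Combining these estimates with (B.4) and (2) proves the stated bound.

If $G$ is regular, then $\|\delta\|^2\le C\|H\delta\|^2$. With $\tau=k=1$, (B.3) becomes $\sum_bQ_b\le K\|H\delta\|^2$ after increasing $K$. The same argument then gives the bound without its last term. ∎

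## C Proofs of Theorem 2 and Corollary 4.1

For a system of order $k$, put
$$
\tau_*=\min\big\{\varepsilon^{-1/(2k)},\,(T/n)^{1/(2k+1)}\big\}\ge1,
$$
so that $\Psi_k(n)=n\tau_*$.

### C.1 Upper Bounds

Take $\nu$ uniform and note that $\log N\le2n$. For regular $G$, Theorem 1 with $\tau=1$ gives regret at most $Cn$.

For order $k$, take $\tau=\lceil\tau_*\rceil\le2\tau_*$. If $\tau_*=\varepsilon^{-1/(2k)}$, the last term in Theorem 1 is zero. Otherwise $T\tau^{-2k}\le T\tau_*^{-2k}=n\tau_*$. In both cases the regret is at most $Cn\tau_*$.

### C.2 A Reduction for the Lower Bounds

We construct random instances independently of the controller. A lower bound on the average regret then holds for some fixed instance. It suffices to use the $2^n$ policies $\Pi=\{-1,1\}^n$, since policies can be repeated to reach $N$.

The policies have the form $u^\pi=\bar u+v^\pi\in\mathcal U$, with a common part $\bar u_t\in\mathcal U$. The costs are
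$$
\ell_t(y)=\tfrac12\|y-(G\bar u)_t+h_t\|^2,
$$
where $\|h_t\|\le1$ and $h_t=0$ outside $[1,T]$. The targets have norm at most two, and the gradients have norm at most three on the unit ball. These costs are therefore admissible.

Define $\lambda_s=\sum_{i\ge0}G_i^\top h_{s+i}$. Expand the squares and discard the controller's nonnegative quadratic terms. This gives
$$
\mathrm{Reg}_T(\pi)\ge\sum_{s=1}^T\langle\lambda_s,u_s-\bar u_s\rangle-\sum_{s=1}^T\langle\lambda_s,v_s^\pi\rangle-\tfrac12\|Gv^\pi\|^2-\tfrac\varepsilon2\|u^\pi\|^2.\tag{C.1}
$$
In both constructions, $h$ is supported on the first output coordinate and $v^\pi$ on the first input coordinate, after a permutation of coordinates. We write them as scalar sequences. Let $F$ denote the $(1,1)$ entry of $G$.

### C.3 A Lower Bound of Order $n$ for Every System

Permute coordinates so that $F_{i_0}\ne0$ for some $i_0$, and take $C_0=1+i_0$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Set $\bar u=0$ and
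$$
h_{s+i_0}=\sigma_s,\qquad v_s^\pi=\tfrac12F_{i_0}\pi_s\qquad(1\le s\le n),
$$
with both sequences zero elsewhere.

The vector $\lambda_s$ is linear in signs that have not been revealed before round $s$. The first sum in (C.1) therefore has mean zero. For $\pi=-\sigma$, the second term has mean $nF_{i_0}^2/2$. The last two terms together have magnitude at most $\|v^\pi\|^2=nF_{i_0}^2/4$. Hence
$$
V_T(N,\varepsilon)\ge nF_{i_0}^2/4.\tag{C.2}
$$
This completes the regular case.

### C.4 The Lower Bound for Order $k$

Choose a root $z_0$ of multiplicity exactly $k$ of some $\phi_l$. Every column of $R(z_0)$ is nonzero. After permuting coordinates, the first column of $G$ therefore vanishes to order at least $k$ at $z_0$, and
$$
F(z)=(1-z/z_0)^kE(z),\qquad E(z_0)\ne0 .
$$
The function $E$ is analytic on a disk of radius greater than one. Increasing $\rho<1$ if necessary, its coefficients satisfy $|E_i|\le C\rho^i$.

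*Step 1: A signal that acts only on earlier inputs.* For a sequence $\gamma$ of polynomial growth, write $(F^*\gamma)_s=\sum_{i\ge0}F_i\gamma_{s+i}$. Define
$$
\tilde\gamma_t=\binom{t+k-1}{k-1}z_0^t\quad(t\ge0),\qquad\tilde\gamma_t=0\quad(t<0).
$$
The factor $1-z/z_0$ acts by $\gamma_s\mapsto\gamma_s-\gamma_{s+1}/z_0$. By Pascal's rule, $k$ applications to $\tilde\gamma$ leave the value $(-1)^kz_0^{-k}$ at $s=-k$ and zero elsewhere. Thus $(F^*\tilde\gamma)_s=(-1)^kz_0^{-k}E_{-k-s}$ for $s\le-k$, and it is zero for $s>-k$. In particular,
$$
\sum_s(F^*\tilde\gamma)_s\,z_0^{-s}=(-1)^kE(z_0)\ne0 .
$$
Since $F$ has real coefficients, we can pass to real sequences. Choose $\gamma\in\{\operatorname{Re}\tilde\gamma,\operatorname{Im}\tilde\gamma\}$ and $\omega\in\{\pm1,\pm\mathrm i\}$ so that $q=F^*\gamma$ and $o_s=\operatorname{Re}(\omega z_0^{-s})$ satisfy
$$
\kappa:=\sum_sq_so_s>0 .
$$
We also have
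$$
q_s=0\ \ (s\ge0),\qquad|q_s|\le C\rho^{|s|},\qquad|\gamma_t|\le(t+1)^{k-1}\ \ (t\ge0).\tag{C.3}
$$

*Step 2: The costs.* Fix positive integers $\tau$ and $J$ with $T':=4nJ\tau\le T$. For $b=1,\dots,nJ$, put
$$
t_b=(4b-2)\tau,\qquad I_b=\{s:|s-t_b|<\tau\}.
$$
Draw independent uniform signs $\sigma_b$. Set
$$
h_t=(2\tau)^{1-k}\sigma_b\gamma_{t-t_b}\qquad(t_b\le t<t_b+2\tau),
$$
and $h_t=0$ elsewhere. By (C.3), $|h_t|\le1$.

Let $s\in I_b$. The sequences $h_t$ and $(2\tau)^{1-k}\sigma_b\gamma_{t-t_b}$ agree for $s\le t\le s+\tau$. At $t=s+i$ with $i>\tau$, both are bounded by $i^{k-1}$ in absolute value. Since $\sum_{i>\tau}\rho^ii^{k-1}\le C\rho^{\tau/2}$, the first coordinate of $\lambda_s$ satisfies
$$
\lambda_{s,1}=(2\tau)^{1-k}\sigma_bq_{s-t_b}+O(\rho^{\tau/2})\qquad(s\in I_b),\tag{C.4}
$$
uniformly over the signs.

*Step 3: The policies.* Let $\mathcal F_s$ be generated by the signs $\sigma_b$ with $t_b<s$, and put $\hat\lambda_s=\mathbb E(\lambda_s\mid\mathcal F_s)$. Define the common input coordinatewise by
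$$
\bar u_s=-\operatorname{sign}(\hat\lambda_s),\qquad\operatorname{sign}(0)=0,
$$
except that its first coordinate is set to zero on every $I_b$. Note that $\bar u_s=0$ for $s\ge T'$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Divide the blocks into $n$ groups of size $J$, and put
$$
v_s^\pi=\sum_{b=1}^{nJ}\pi_{\lceil b/J\rceil}\,\zeta\Big(\frac{s-t_b}\tau\Big)\,o_{s-t_b}.
$$
This sequence is bounded by one and supported on the sets $I_b$. Thus $u^\pi_s=\bar u_s+v^\pi_s\in\mathcal U$.

*Step 4: The controller cannot gain.* Everything observed before $u_s$ is chosen is determined by $\mathcal F_s$ and the controller's own randomness. Therefore
$$
\mathbb E\langle\lambda_s,u_s-\bar u_s\rangle=\mathbb E\langle\hat\lambda_s,u_s-\bar u_s\rangle .
$$
Every coordinate in which $\bar u_s=-\operatorname{sign}(\hat\lambda_s)$ contributes a nonnegative amount, because $u_s\in[-1,1]^m$.

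It remains to consider the first coordinate for $s\in I_b$. If $s\le t_b$, the main term of (C.4) has conditional mean zero. If $s>t_b$, it vanishes by (C.3). In both cases $|\hat\lambda_{s,1}|\le C\rho^{\tau/2}$. Hence
$$
\mathbb E\sum_s\langle\lambda_s,u_s-\bar u_s\rangle\ge-CT'\rho^{\tau/2}.\tag{C.5}
$$

*Step 5: The best policy gains.* By (C.3), $\sum_sq_s\zeta(s/\tau)o_s=\kappa+O(\rho^{\tau/2})$. Together with (C.4), this gives
$$
\sum_s\langle\lambda_s,v_s^\pi\rangle=\kappa(2\tau)^{1-k}\sum_b\sigma_b\pi_{\lceil b/J\rceil}+O(T'\rho^{\tau/2}).
$$
Let $W_j$ be the sum of the signs in group $j$. Hölder's inequality gives
$$
\mathbb E|W_j|\ge\frac{(\mathbb EW_j^2)^{3/2}}{(\mathbb EW_j^4)^{1/2}}\ge\sqrt{J/3}.
$$
Choose $\hat\pi_j\in\{-1,1\}$ with $\hat\pi_jW_j=-|W_j|$. Then
$$
-\mathbb E\sum_s\langle\lambda_s,v_s^{\hat\pi}\rangle\ge\kappa(2\tau)^{1-k}n\sqrt{J/3}-CT'\rho^{\tau/2}.\tag{C.6}
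$$

*Step 6: The quadratic terms are small.* We can write $v_s^\pi=\operatorname{Re}\{\Phi(s)z_0^{-s}\}$, where
$$
\Phi(x)=\omega\sum_b\pi_{\lceil b/J\rceil}\,z_0^{t_b}\,\zeta\Big(\frac{x-t_b}\tau\Big),\qquad\sup|\Phi^{(k)}|\le C\tau^{-k}.
$$
Apply (A.1) to the first column of $G$, the multiplier $\Phi$ and the sequence $z_0^{-s}$. That column vanishes to order at least $k$ at $z_0$, so every term with $j<k$ is zero. Thus $\|(Gv^\pi)_t\|\le C\tau^{-k}$ for every $t$.

The sequence $v^\pi$ is supported in $[1,T'-\tau]$. Hence $(Gv^\pi)_t=0$ for $t\le0$, and $\|(Gv^\pi)_t\|\le C\rho^{t-T'+\tau}$ for $t>T'$. It follows that
$$
\|Gv^\pi\|^2\le CT'\tau^{-2k},\qquad\|u^\pi\|^2\le mT'.\tag{C.7}
$$

*Step 7: Choice of parameters.* Take $\tau=\lfloor\tau_*\rfloor\ge\tau_*/2$. Then $\varepsilon\le\tau^{-2k}$, and also $\rho^{\tau/2}\le C\tau^{-2k}$. Substituting (C.5)–(C.7) into (C.1) gives positive constants $c_1,C_1$ such that
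$$
V_T(N,\varepsilon)\ge n\big(c_1\tau^{1-k}\sqrt J-C_1\tau^{1-2k}J\big)\tag{C.8}
$$
whenever $J\ge1$ and $4nJ\tau\le T$. Put
$$
\beta=\min\{1/4,\ c_1^2/(4C_1^2)\},\qquad J=\lfloor\beta\tau^{2k}\rfloor .
$$
If $J=0$, then $\tau_*$ is bounded by a constant, and (C.2) already gives the claim.

Otherwise $J\ge\beta\tau^{2k}/2$ and $4nJ\tau\le n\tau^{2k+1}\le T$. The choice of $\beta$ makes the second term in (C.8) at most half the first. Therefore
$$
V_T(N,\varepsilon)\ge\frac{c_1}2\sqrt{\frac\beta2}\;n\tau\ge\frac{\Psi_k(n)}C .
$$
This completes the proof of Theorem 2. ∎

### C.5 Proof of Corollary 4.1

For the upper bound, let $\Pi$ be the grid of spacing $1/T$ in $[-1,1]^d$, with $u_t^\theta=Y_t\theta$. It has at most $(3T)^d$ points. Algorithm 1 is implemented by choosing
$$
\theta_t=\sum_b\psi_b(t)\,\mathbb E_{P_b}\theta\in[-1,1]^d,
$$
which does not require advance knowledge of $Y_t$. Rounding a comparator to the grid changes each input coordinate by at most $1/T$. It thus changes the total cost by at most $L+m$. The calculation in Section C.1, with $d\log(3T)$ in place of $n$, proves the upper bound.

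For the lower bound, take $n=d-1$. In Sections C.3 and C.4, the policies have the form $u_t^\pi=\bar u_t+\sum_{j=1}^n\pi_jv_t^{(j)}$. Put
$$
Y_t=\big[\bar u_t,\ v_t^{(1)},\dots,v_t^{(n)}\big].
$$
Each row has at most one nonzero entry, of magnitude at most one. Policy $\pi$ corresponds to the parameter $(1,\pi)$. Every learner in the affine-memory problem chooses inputs in $\mathcal U$ and has no more information than the controller in Section C.2. Its worst-case regret is therefore at least $\Psi_k(d-1)/C\ge\Psi_k(d)/(2C)$. ∎
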